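# Differential approximation, with preprocessing, of all symmetric problems with equal size feasible solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the graph problems whose feasible solutions all have the same number of edges (Monnot's class FGNPO). We assume only that feasibility is unchanged by relabelling the $n$ vertices other than a fixed number of roots. Let $a$ bound the arboricity of the solutions. We prove that every such problem has a list of polynomially many solutions, independent of the weights, from which one deterministic polynomial-time algorithm obtains differential ratio $\Omega(1/\min\{a,\sqrt n\})$. Thus, after a preprocessing that depends only on $n$ and need not be efficient, every such problem whose solutions are trees or planar graphs has a constant ratio, whatever its constraints. If one-way functions secure against polynomial-size circuits exist, our bound is best possible for the class: up to a constant when $a\le n^{1/2-\varepsilon}$ for fixed $\varepsilon>0$, and up to $O(\sqrt{\log n})$ when $a$ is unrestricted. Under standard complexity assumptions, neither the symmetry nor the preprocessing can be removed. Among the symmetric problems without roots whose solutions have bounded degree, we characterize those having a constant differential ratio without preprocessing.

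**Keywords.** Approximation algorithms, differential ratio, arboricity, symmetry, preprocessing.

## 1. Introduction

Many routing and network design problems ask for a best subgraph of a prescribed kind in a weighted complete graph. Monnot [13] gathered in a class, called FGNPO, those whose solutions have a number of edges determined by the order of the graph. The class contains the traveling salesman, depth-constrained spanning tree and $H$-partition problems. He showed that, throughout the class, the maximization, minimization and metric versions are equivalent for the differential ratio. He also remarked that the maximization versions seem usually to be in APX, and that he knew no exception.

The positive differential results in this area are proved one problem at a time. Examples are the ratio $1/2$ for Hamiltonian paths with given endpoints [13], and the ratios $2/3$ and $3/4$ for the traveling salesman (see Hassin and Khuller [9], Amano and Makino [2]). They start from a tractable relaxation, such as a 2-matching, and repair it in a way suited to the problem. Our purpose is to find what can be guaranteed for the class itself, where feasibility is an arbitrary predicate.

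The examples above have a further common property: feasibility does not depend on the names of the vertices, except for a few roots. We call such problems *symmetric*. Let $a=a(n)$ be such that each solution is a union of $a$ forests. Our results are the following.

- Every symmetric problem has, for each $n$, a list of polynomially many feasible solutions that does not depend on the weights. Given this list, we reach in polynomial time a differential ratio $c/\min\{a,\sqrt n\}$, where $c>0$ is an absolute constant (Theorem 3.6).
- Assume that one-way functions secure against polynomial-size circuits exist. For each efficiently computable $a\le n^{1/2-\varepsilon}$, some symmetric problem admits no ratio better than $O(1/(\varepsilon a))$. Without a bound on $a$, some symmetric problem admits none better than $O(\sqrt{\log n/n})$. These bounds hold even with preprocessing, and even for the standard ratio of the maximization version (Theorem 5.1).
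- Without symmetry, some problem on forests admits no ratio $n^{\varepsilon-1}$ unless P = NP. This gives an exception of the kind that was missing in [13]. Without preprocessing, some symmetric problem on trees admits no ratio $3/n$ unless E = NE (Propositions 5.2 and 5.3).
- A symmetric problem without roots and with solutions of bounded degree has a constant differential ratio, with no preprocessing, if and only if it has one on the weights of the form $d(u,v)=x_u+x_v$. This condition always holds when the degree sequence is prescribed (Corollary 4.2).

The closest earlier work concerns the case where all solutions are copies of one given graph, which is a quadratic assignment problem. For nonnegative weights and the standard ratio, Nagarajan and Sviridenko [14] obtained $\Omega(1/(\sqrt n\log^2 n))$, and Makarychev, Manokaran and Sviridenko [12] obtained $\Omega(1/\sqrt n)$. For signed weights, Barvinok [4] approximates the largest absolute value within a factor $\varepsilon n$. A symmetric problem, however, may have exponentially many non-isomorphic solutions, and the best shape depends on the weights. To our knowledge, no comparable guarantee was known for arbitrary symmetric families, for either ratio. Our main point is that three statistics of a solution govern its contribution to the range of the objective, and that each of them takes only polynomially many values after rounding.

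Several tools are borrowed. Star packings and the separation of heavy and light entries at rank $\sqrt n$ come from [12, 14]. Second differences along disjoint transpositions are used by Bollobás and Scott [6] to bound discrepancies. The rounding of sorted vectors is the one used for symmetric norms by Andoni et al. [3] and Chakrabarty and Swamy [8]. Our star procedure uses the local-ratio argument for matchings (see Paz and Schwartzman [15]).

### 1.1. Approximation ratios and preprocessing

Let $OPT(I)$ and $WOR(I)$ be the best and the worst values of an instance $I$.

**Definition 1.1.** The *differential ratio* of a solution of value $v$ is
$$\frac{|v-WOR(I)|}{|OPT(I)-WOR(I)|}.$$
Its *standard ratio* is $v/OPT(I)$ for maximization and $OPT(I)/v$ for minimization. A ratio $0/0$ is taken to be 1.

For maximization with nonnegative weights, the standard ratio is at least the differential ratio. We write APX($\delta$) for the class of problems having a polynomial-time algorithm with a constant differential ratio.

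In FGNPO, the feasible set depends only on the order of the graph. It can therefore be examined once, before any weights are known.

**Definition 1.2.** An *algorithm with preprocessing* is a deterministic polynomial-time algorithm that receives, with each instance of order $n$, a word of length polynomial in $n$. This word depends only on the problem and on $n$.

This is polynomial advice in the sense of Karp and Lipton [11]. No bound is placed on the time needed to find the word.

Section 2 defines the symmetric problems and bounds their objective function. Section 3 gives the algorithm and the main theorem. Section 4 treats bounded degrees without preprocessing. Section 5 contains the negative results, and Section 6 some open questions. Logarithms are in base 2.

## 2. The symmetric FGNPO problems

**Definition 2.1.** An instance of an FGNPO problem $\pi$ is a complete graph $(V,E)$ with weights $d:E\to\{0,1,2,\dots\}$. The feasible solutions are the sets $H\subseteq E$ accepted by a polynomial-time predicate that does not involve $d$. They all have the same size, depending on $|V|$, and one of them, $Triv$, is computable in polynomial time. The value of $H$ is $d(H)=\sum_{e\in H}d(e)$.

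We say that $\pi$ is *symmetric* if:

(i) $V$ is the disjoint union of $N=\{1,\dots,n\}$ and of a set $V_0$ of $r$ roots, where $r\ge0$ is a constant;

(ii) the image $\sigma H$ of a feasible solution is feasible, for every permutation $\sigma$ of $V$ fixing the roots.

We call such a $\sigma$ a *relabelling*. The problem has *arboricity at most $a$*, for an integer $a=a(n)\ge1$, if each solution is a union of $a$ forests.

Small instances can be solved by enumeration, so we assume $n\ge6$. We first separate the part of the weights that is carried by the vertices. Let $X$ be a symmetric matrix indexed by $N$, with zero diagonal and row sums $x_i$. Put $x=\frac12\sum_i x_i$ and
$$\xi_i=\frac1{n-2}\Big(x_i-\frac{x}{n-1}\Big),\qquad X^\circ_{ij}=X_{ij}-\xi_i-\xi_j\quad(i\ne j),\qquad X^\circ_{ii}=0. \tag{2.1}$$
Since $\sum_i\xi_i=x/(n-1)$, every row of $X^\circ$ sums to zero.

Let $B$ be the matrix of $d$ on $N$, and let $\beta$ be its vector $\xi$. For a solution $H$, let $A=A_H$ be the adjacency matrix of the induced subgraph $H[N]$, and let $\deg(i)$ be the degree in that subgraph. Define
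$$q(H)=\sum_{ij\in H[N]}B^\circ_{ij},\qquad \ell(H)=d(H)-q(H).$$
For every relabelling $\sigma$ we have
$$\ell(\sigma H)=d(H[V_0])+\sum_{i\in N}\Big(\deg(i)\,\beta_{\sigma i}+\sum_{o\in V_0:\ io\in H}d(\sigma i,o)\Big), \tag{2.2}$$
$$q(\sigma H)=\sum_{i<j}A^\circ_{ij}B^\circ_{\sigma i,\sigma j}. \tag{2.3}$$
In (2.3), $A$ may be replaced by $A^\circ$ because the rows of $B^\circ$ sum to zero. By (2.2), optimizing $\ell$ over the relabellings of a given $H$ is a linear assignment problem.

We now bound $q$. Fix a prime $p$ with $n\le p\le 2n$. Fix also a 4-wise independent family $\mathcal Y$ of vectors of $\{-1,1\}^p$, constructible in polynomial time (see Alon, Babai and Itai [1]). By adding the opposite vectors, we make it closed under negation.

A *frame* $\Phi$ is a triple $(s,t,\chi)\in\mathbb Z_n\times\mathbb Z_n\times\mathcal Y$. It defines two sets of pairs of vertices of $N$:

- the *row pairs* $(i,i')$, with $i<i'$, $i+i'\equiv s \pmod n$ and $\chi_i=\chi_{i'}=1$;
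- the *column pairs* $(j,j')$, with $j<j'$, $j+j'\equiv t\pmod n$ and $\chi_j=\chi_{j'}=-1$.

All these pairs are disjoint. Let $X^\Phi$ be the matrix whose entry in row $(i,i')$ and column $(j,j')$ is
$$X_{ij}-X_{ij'}-X_{i'j}+X_{i'j'},$$
completed by zero rows and columns to size $p\times p$. There are polynomially many frames, and the frame $(t,s,-\chi)$ gives the transpose of $X^\Phi$.

For $z\in\mathbb R^p$, let $\theta(z)$ be the $\lceil\sqrt p\rceil$-th largest of the numbers $|z_f|$. Put $\bar z_f=\min\{|z_f|,\theta(z)\}$ and $\nu(z)=\|\bar z\|_2$. For two $p\times p$ matrices $P,R$, with rows $P_e,R_u$, define
$$
\begin{aligned}
Q(P,R)&=\max_{\varphi,\psi}\ \sum_e\sum_f|P_{ef}R_{\varphi e,\psi f}|,\\
S(P,R)&=\max_{\varphi,\psi}\ \sum_e\max_f|P_{ef}R_{\varphi e,\psi f}|,\\
T(P,R)&=\max_{\varphi}\ \sum_e\nu(P_e)\,\nu(R_{\varphi e}),
\end{aligned}
$$
where $\varphi$ and $\psi$ range over the permutations of the $p$ indices.

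**Lemma 2.2.** *Let $\sigma$ be a relabelling and $J$ a set of ordered pairs of distinct vertices of $N$. Then*
$$\sum_{(i,j)\in J}|A^\circ_{ij}B^\circ_{\sigma i,\sigma j}|\le2^{12}\max_{\Phi,\Psi}Q(A^\Phi,B^\Psi).$$
*If no two pairs of $J$ have the same first vertex, $Q$ may be replaced by $S$.*

*Proof.* Put $X^\Phi[i,j]=|X^\Phi_{ef}|$ if $i$ lies in a row pair $e$ and $j$ in a column pair $f$, and put $X^\Phi[i,j]=0$ otherwise. Fix $i\neq j$, and let $(i',j')$ range over the ordered pairs of distinct vertices of $N\setminus\{i,j\}$. Second differences are the same for $X$ and $X^\circ$. The zero row sums of $X^\circ$ therefore give
$$\sum_{i',j'}(X_{ij}-X_{ij'}-X_{i'j}+X_{i'j'})=\big[(n-2)(n-3)+2(n-3)+2\big]X^\circ_{ij}=(n-1)(n-2)X^\circ_{ij}.$$
In a uniformly random frame, the probability that $\{i,i'\}$ is a row pair and $\{j,j'\}$ a column pair is $1/(16n^2)$. Hence
$$\mathbb E\,X^\Phi[i,j]\ge\frac{(n-1)(n-2)}{16n^2}|X^\circ_{ij}|\ge\frac{|X^\circ_{ij}|}{32}.$$
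Take $\Phi$ and $\Psi$ independently. For some choice of them, the sum in the statement is at most
$$2^{10}\sum_{(i,j)\in J}A^\Phi[i,j]\,B^\Psi[\sigma i,\sigma j].$$

Consider the vertices $i$ that lie in a row pair $e(i)$ of $\Phi$ while $\sigma i$ lies in a row pair $u(i)$ of $\Psi$. The edges $(e(i),u(i))$ form a bipartite multigraph of maximum degree at most 2, which is a union of two matchings. These vertices thus split into two classes. On each class, $e(\cdot)$ is injective and $u(i)=\varphi(e(i))$ for some permutation $\varphi$. The same holds for the column pairs.

The last sum therefore splits into four parts. In each part, distinct pairs $(i,j)$ use distinct entries of $A^\Phi$, so the part is at most $Q(A^\Phi,B^\Psi)$. Under the additional hypothesis they use distinct rows, and the part is at most $S(A^\Phi,B^\Psi)$. ∎

**Lemma 2.3.** *For all $P,R$ we have $Q(P,R)\le2\sqrt p\,S(P,R)+T(P,R)$. If $P=A_H^\Phi$ and $H$ is a union of $a$ forests, we also have*
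$$Q(P,R)\le2a\,\big(S(P,R)+S(P^{\mathsf T},R^{\mathsf T})\big).$$

*Proof.* Fix $\varphi,\psi$ and a row $e$. At most $2\sqrt p$ indices $f$ satisfy $|P_{ef}|>\theta(P_e)$ or $|R_{\varphi e,\psi f}|>\theta(R_{\varphi e})$. Each of them contributes at most the largest term of the row. By the Cauchy–Schwarz inequality, the others contribute at most $\nu(P_e)\nu(R_{\varphi e})$ in total. Summing over $e$ gives the first bound.

For the second bound, a nonzero entry $P_{ef}$ requires an edge of $H$ between the pairs $e$ and $f$. Any $k$ pairs span at most $2ak$ edges of $H$. So a set of nonzero entries occupying $k$ rows and columns in total has size at most $2ak$. By Hall's theorem, each nonzero entry can be assigned to its row or to its column so that no row or column receives more than $2a$ entries. The entries assigned to rows contribute at most $2aS(P,R)$. The others contribute at most $2aS(P^{\mathsf T},R^{\mathsf T})$. ∎

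## 3. Approximation from a list of solutions

The *spread* of a set of solutions is its largest value minus its smallest value. Suppose that we produce a set of spread at least $\varepsilon|OPT(I)-WOR(I)|$. Its heaviest member is then an $\varepsilon$-differential approximation for Max $\pi$, and its lightest member is one for Min $\pi$. We first create a large spread by relabelling given solutions, and then choose which solutions to relabel.

### 3.1. The algorithm

Fix a solution $H$, frames $\Phi,\Psi$ and permutations $\varphi,\psi$. Write $P=A_H^\Phi$ and $R=B^\Psi$. Call a row $e$ *active* if neither $e$ nor $\varphi e$ is one of the added zero rows. Define active columns in the same way, using $\psi$.

For $x,y\in\{-1,1\}^p$, define a relabelling $\sigma_{x,y}$ as follows. It sends each active row pair $e$ onto the pair $\varphi e$, keeping the order if $x_e=1$ and reversing it otherwise. It sends each active column pair $f$ onto $\psi f$, in the order given by $y_f$. On the other vertices of $N$ it is a fixed bijection onto the unused vertices.

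**[Flip]**
*input:* $H,\Phi,\Psi,\varphi,\psi$.

For each $y\in\mathcal Y$:

1. For each $e$, let $x_e$ be the sign of $\sum_fy_fP_{ef}R_{\varphi e,\psi f}$, with sign 1 for zero.
2. Record the four solutions $\sigma_{\pm x,\pm y}H$.

We shall twice use the fourth moment method (see Berger [5]). For a random variable $X\ge0$, Hölder's inequality gives $\mathbb EX\le(\mathbb E\sqrt X)^{2/3}(\mathbb EX^2)^{1/3}$. Hence
$$\mathbb EX^2\le3(\mathbb EX)^2\quad\Longrightarrow\quad\mathbb E\sqrt X\ge\sqrt{\mathbb EX/3}. \tag{3.1}$$

**Lemma 3.1.** *The solutions recorded by [Flip] have spread at least*
$$\frac14\sum_e\Big(\sum_fP_{ef}^2R_{\varphi e,\psi f}^2\Big)^{1/2}.$$

*Proof.* We have
$$d(\sigma_{x,y}H)-d(\sigma_{-x,y}H)-d(\sigma_{x,-y}H)+d(\sigma_{-x,-y}H)=\sum_{e,f}x_ey_fP_{ef}R_{\varphi e,\psi f}. \tag{3.2}$$
Indeed, the contribution of an edge of $H$ cancels unless the edge joins an active row pair $e=(i,i')$ to an active column pair $f=(j,j')$. In that case it is $x_ey_fR_{\varphi e,\psi f}$ for the edges $ij$ and $i'j'$, and the opposite for $ij'$ and $i'j$. The terms on the right with $e$ or $f$ inactive are zero.

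With our choice of $x$, the right side of (3.2) is $\sum_e|\sum_fy_fP_{ef}R_{\varphi e,\psi f}|$. For uniform $y\in\mathcal Y$ and any reals $c_f$, the variable $X=(\sum_fy_fc_f)^2$ has mean $\sum_fc_f^2$. It satisfies the hypothesis of (3.1), by 4-wise independence. So, for some $y$, (3.2) is at least $1/\sqrt3$ times the sum in the statement. Two of the four values differ by at least half of this, and $2\sqrt3<4$. ∎

The next procedure approximates $S(P,R)$. A *matching* here is a set of pairs $(e,u)$, formed of a row of $P$ and a row of $R$, in which no row is repeated.

**[Stars]**
*input:* integer matrices $P,R$.
*output:* permutations $\varphi,\psi$.

1. Give each row $e$ of $P$ a price $\lambda_e=0$, and each row $u$ of $R$ a price $\lambda'_u=0$.
2. For $t=1,\dots,p$:
   - choose an unused column $f$ of $P$, an unused column $v$ of $R$ and a matching $M_t$ that maximize the sum $\gamma_t$ of the *gains* $|P_{ef}R_{uv}|-\lambda_e-\lambda'_u$ over $(e,u)\in M_t$;
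   - set $\psi f=v$ and mark $f$ and $v$ as used;
   - for each $(e,u)\in M_t$, add its gain to both $\lambda_e$ and $\lambda'_u$.
3. Scan $M_p,\dots,M_1$, keeping each pair that shares no row with a pair already kept. Extend the kept pairs to a permutation $\varphi$.

A round consists of at most $p^2$ maximum weight matching computations. The matching may be empty, so all chosen gains are nonnegative. The prices are integers, never decrease and never exceed $\max|P_{ef}R_{uv}|$.

**Lemma 3.2.** *The output of [Stars] satisfies $\sum_e\max_f|P_{ef}R_{\varphi e,\psi f}|\ge S(P,R)/4$.*

*Proof.* Let $\Gamma=\sum_t\gamma_t$. The final prices sum to $2\Gamma$. For a pair kept from round $t$, the number $|P_{ef}R_{uv}|$ equals its gain, plus the earlier gains at $e$, plus the earlier gains at $u$. Every discarded pair shares a row with a pair kept from a later round. Hence the output has value at least $\Gamma$.

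Let $\varphi^*,\psi^*$ attain $S(P,R)$. Partition the rows into sets $E_f$, according to a column $f$ at which their maximum is attained. Let $t(f)$ be the first round that uses column $f$ of $P$ or column $\psi^*f$ of $R$. In that round, the columns $f,\psi^*f$ and the matching $\{(e,\varphi^*e):e\in E_f\}$ were available. With the final prices, we therefore have
$$\sum_{e\in E_f}\big(|P_{ef}R_{\varphi^*e,\psi^*f}|-\lambda_e-\lambda'_{\varphi^*e}\big)\le\gamma_{t(f)}.$$
Each round is $t(f)$ for at most two columns $f$. Summing over $f$ gives $S(P,R)-2\Gamma\le2\Gamma$. ∎

We can now state the main algorithm.

**[Relabelling]**
*input:* the weights $d$ and a nonempty list $\mathcal L$ of feasible solutions.
*output:* two feasible solutions $H^+$ and $H^-$.

1. For each $H\in\mathcal L$, record a relabelled copy of $H$ maximizing $\ell$ and one minimizing $\ell$.
2. For each $H\in\mathcal L$ and all frames $\Phi,\Psi$, with $P=A_H^\Phi$ and $R=B^\Psi$:
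   - run [Flip] with the permutations given by [Stars];
   - find $\varphi$ attaining $T(P,R)$, by sorting the rows according to $\nu^2$, and run [Flip] with this $\varphi$ and every affine bijection $\psi$ of $\mathbb Z_p$.
3. Return a heaviest recorded solution $H^+$ and a lightest one $H^-$.

The time is polynomial in the size of the instance and in $|\mathcal L|$. All recorded solutions are feasible, by symmetry. From now on we write $G=d(H^+)-d(H^-)$.

**Lemma 3.3.** *For every $H\in\mathcal L$ and all frames $\Phi,\Psi$,*
$$S(A_H^\Phi,B^\Psi)\le16\,G\qquad\text{and}\qquad T(A_H^\Phi,B^\Psi)\le7\sqrt p\;G.$$

*Proof.* The first bound follows from Lemmas 3.1 and 3.2.

For the second, let $\varphi$ be the permutation chosen to attain $T(P,R)$, and let $\psi$ be a uniform affine bijection. It sends two distinct indices to a uniform pair of distinct indices. Fix $e$, write $z=P_e$ and $w=R_{\varphi e}$, and put $X=\sum_f\bar z_f^2\,\bar w_{\psi f}^2$. Then $\mathbb EX=\nu(z)^2\nu(w)^2/p$.

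At least $\sqrt p$ coordinates of $\bar z$ equal $\theta(z)$. Thus $\bar z_f^2\le\nu(z)^2/\sqrt p$ for every $f$, and likewise for $w$. Every term of $X$ is consequently at most $\mathbb EX$. Separating the diagonal terms of $X^2$ from the others, we get
$$\mathbb EX^2\le(\mathbb EX)^2+\frac p{p-1}(\mathbb EX)^2\le3(\mathbb EX)^2.$$
Apply (3.1) and sum over $e$. For some $\psi$, the sum in Lemma 3.1 is at least $T(P,R)/\sqrt{3p}$. Finally, $4\sqrt3<7$. ∎

### 3.2. The choice of the list

Consider a vector $z$ with at most $p$ coordinates, each in $\{0\}\cup[n^{-2},2n]$. Let $z^*_1\ge z^*_2\ge\cdots$ be its coordinates in sorted order, followed by zeros. The *profile* of $z$ is the sequence of the numbers $\lfloor\log z^*_{2^j}\rfloor$ for $0\le j\le\log p$, where $\log0=-\infty$.

A profile is a non-increasing sequence with $\log n+O(1)$ terms and $3\log n+O(1)$ possible values. There are at most $2^{L+M}$ non-increasing sequences with $L$ terms and $M$ possible values. Hence there are $O(n^4)$ profiles.

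Suppose that $z$ and $w$ have the same profile. Every interval $[t,2t-1]$ contains a power of 2, so
$$z^*_{2t}\le z^*_{2t-1}\le2w^*_t\qquad(t\ge1). \tag{3.3}$$
For any $b_1\ge b_2\ge\cdots\ge0$, grouping the terms of ranks $2t-1$ and $2t$ then gives
$$\sum_tz^*_tb_t\le4\sum_tw^*_tb_t. \tag{3.4}$$

We attach three kinds of data to a solution $H$. None of them involves the weights.

*Star profiles.* A *selection* in $P=A_H^\Phi$ is a set of nonzero entries with at most one in each row. Its size vector counts the selected entries in each column. The star profiles of $H$ are the profiles of these vectors, over all frames and all selections.

*Norm profiles.* These are the profiles of the vectors $(\nu(P_e))_e$, where $P=A_H^\Phi$, over all frames.

*Signature.* The *type* of $i\in N$ is the set of roots adjacent to it in $H$. Let $\eta_i$ be $\deg(i)$ minus the mean of $\deg$ over the vertices of the same type. Sort these numbers as $\eta_{(1)}\ge\dots\ge\eta_{(n)}$. The signature of $H$ consists of:

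- the graph $H[V_0]$;
- for each type, the number of its vertices and the sum of their degrees;
- the profile of the vector $(\eta_{(t)}-\eta_{(n+1-t)})_{t\le n/2}$.

All these profiles are defined. Indeed, the entries of $P$ lie in $\{0,\pm1,\pm2\}$, and each $\eta_i$ is a rational of absolute value and denominator at most $n$.

**Definition 3.4.** A list $\mathcal L$ of feasible solutions is *representative* if every star profile, every norm profile and every signature that occurs for a feasible solution also occurs for a member of $\mathcal L$.

The different profiles of one solution may be supplied by different members. This is what keeps the list short.

**Proposition 3.5.** *Every symmetric problem has a representative list of size $n^{O(2^r)}$, and of size $O(n^4)$ when $r=0$. It can be computed in time polynomial in $n$ with an NP oracle.*

*Proof.* Keep one solution for each star profile, norm profile or signature that occurs. There are $2^r$ types, hence $n^{O(2^r)}$ possible signatures. When $r=0$, the degree sum is fixed and the signature reduces to a profile.

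The possible profiles and signatures can be enumerated in polynomial time. An occurrence of one of them is certified by a feasible solution, together with a frame and a selection where needed. The oracle finds such a certificate by prefix search. ∎

**Theorem 3.6.** *Let $\pi$ be a symmetric FGNPO problem of arboricity at most $a$. Given a representative list, [Relabelling] satisfies, for all weights,*
$$d(H^+)-d(H^-)\ \ge\ \frac{2^{-26}}{\min\{a,\sqrt n\}}\;|OPT(I)-WOR(I)|.$$
*Hence Max $\pi$ and Min $\pi$ have algorithms with preprocessing of differential ratio $2^{-26}/\min\{a,\sqrt n\}$.*

*Proof.* Put $D=\min\{a,\sqrt n\}$. Let $Z$ be the maximum of $|q(H)|$ over all feasible solutions. We first bound $Z$, and then locate the values of $\ell$.

*The part $q$.* Take any feasible $H$ and any frames $\Phi,\Psi$. Let $P=A_H^\Phi$ and $R=B^\Psi$.

Let $\varphi,\psi$ attain $S(P,R)$. In each row with a nonzero maximum, select an entry $(e,f)$ attaining it. This is a selection; call its size vector $z$. The corresponding entries $R_{\varphi e,\psi f}$ lie in distinct rows. Their absolute values sum to at least $S(P,R)/2$, because $|P_{ef}|\le2$. Group them by columns, so that the groups have sizes $z^*_1\ge z^*_2\ge\cdots$.

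Some $P'=A_{H'}^{\Phi'}$ with $H'\in\mathcal L$ has a selection whose size vector $w$ has the same profile as $z$. By (3.3), each of the groups of ranks $2t-1$ and $2t$ can be cut into two pieces of size at most $w^*_t$. Distribute the four pieces obtained for each $t$ among four classes, one to each.

Within one class, the pieces lie in distinct columns and disjoint sets of rows of $R$. Map the $t$-th most used column of the selection in $P'$ to the column of the $t$-th piece. Map enough of its $w^*_t$ selected rows onto the rows of that piece, and extend both maps to permutations. The selected entries of $P'$ have absolute value at least 1, so the class has total absolute value at most $S(P',R)$. By Lemma 3.3,
$$S(P,R)\le8\,S(P',R)\le128\,G. \tag{3.5}$$

Similarly, some matrix $P''$ coming from a member of $\mathcal L$ gives the same norm profile as $P$. The rearrangement inequality, (3.4) and Lemma 3.3 yield
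$$T(P,R)\le4\,T(P'',R)\le28\sqrt p\;G. \tag{3.6}$$

Inequality (3.5) holds for all frames, and so also for the transposed matrices. Lemma 2.3 now gives both $Q(P,R)\le512\,aG$ and $Q(P,R)\le284\sqrt p\,G\le512\sqrt n\,G$. Apply Lemma 2.2 with $J$ the set of all ordered pairs, which counts each term of (2.3) twice. We obtain
$$Z\le2^{20}DG. \tag{3.7}$$

*The part $\ell$.* Let $K=[\,d(H^-)-Z,\ d(H^+)+Z\,]$, an interval of length $\Lambda=G+2Z$. By step 1 of [Relabelling], $\ell(\sigma H')\in K$ for every $H'\in\mathcal L$ and every $\sigma$.

Take any feasible $H$, and choose $H'\in\mathcal L$ with the same signature. We shall bound $\ell(\sigma H)$ for all $\sigma$. We may therefore relabel $H$ so that each vertex has the same type in $H$ and in $H'$. By (2.2), there is a single function $\mu$ such that
$$\ell(\sigma H)=\mu(\sigma)+\kappa(\sigma),\qquad\ell(\sigma H')=\mu(\sigma)+\kappa'(\sigma),$$
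where $\kappa(\sigma)=\sum_i\eta_i\beta_{\sigma i}$ and $\kappa'(\sigma)=\sum_i\eta'_i\beta_{\sigma i}$.

If $\tau$ permutes the vertices within their types, then $\mu(\sigma\tau)=\mu(\sigma)$. Moreover, $\eta'$ sums to zero on each type. Hence $\mu(\sigma)$ is the mean of $\ell(\sigma\tau H')$ over these $\tau$. It follows that $\mu(\sigma)\in K$, and then that $|\kappa'(\sigma)|\le\Lambda$.

Sort $\beta$ in non-increasing order. The rearrangement inequality gives
$$\max\kappa-\min\kappa=\sum_{t\le n/2}\big(\eta_{(t)}-\eta_{(n+1-t)}\big)\big(\beta_{(t)}-\beta_{(n+1-t)}\big),$$
and the same formula holds for $\kappa'$ with $\eta'$. Both factors are nonnegative and non-increasing in $t$. By (3.4),
$$\max\kappa-\min\kappa\le4(\max\kappa'-\min\kappa')\le8\Lambda.$$
The mean of $\kappa$ over all relabellings is zero, so $|\kappa(\sigma)|\le8\Lambda$ for every $\sigma$.

Thus the value of every feasible solution lies within $8\Lambda+Z$ of $K$. With (3.7),
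$$|OPT(I)-WOR(I)|\le17\Lambda+2Z=17G+36Z\le2^{26}DG.\qquad∎$$

We have not tried to optimize the constant. For a particular problem such as the traveling salesman, the specialized algorithms have far better constants.

Let $\pi[t]$ be the restriction of $\pi$ to weights with $d_{\max}\le t\,d_{\min}$. By [13, Theorem 2.4], a differential ratio $\varepsilon$ gives the standard ratio $1/(t-(t-1)\varepsilon)$ for Min $\pi[t]$.

**Corollary 3.7.** *Let $\pi$ be symmetric with arboricity at most $a$, and let $\varepsilon=2^{-26}/\min\{a,\sqrt n\}$.*

- *With preprocessing, Max $\pi$ is $\varepsilon$-standard approximable and Min $\pi[t]$ is $1/(t-(t-1)\varepsilon)$-standard approximable.*
- *Achieving the differential ratio $\varepsilon$ for $\pi$ is not NP-hard, unless NP $\subseteq$ P/poly.*

In particular, $\varepsilon$ is a constant when the solutions are forests, are planar, or exclude a fixed minor. Preprocessing is unnecessary whenever a representative list can be built in polynomial time.

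## 4. Solutions of bounded degree

When the degrees are small, the single solution $Triv$ is enough to control $q$. Call an instance *additive* if $d(u,v)=x_u+x_v$ for some nonnegative integers $x_u$.

**Theorem 4.1.** *Let $\pi$ be symmetric without roots. Suppose that its solutions have maximum degree at most $\Delta$, where $1\le\Delta\le(n-2)/4$. If a polynomial-time algorithm has differential ratio $\varepsilon>0$ on additive instances, then a polynomial-time algorithm without preprocessing has differential ratio $\varepsilon/(2^{21}\Delta)$ on all instances.*

*Proof.* We treat maximization; minimization is identical. Let $g$ be the common size of the solutions, and put $s=\lceil g/(2\Delta-1)\rceil$.

For any nonnegative edge weights, each solution contains a matching of $s$ edges carrying at least a fraction $1/(2\Delta-1)$ of its weight. To see this, repeatedly take a heaviest remaining edge, and delete it together with the edges that meet it. Each step deletes at most $2\Delta-1$ edges. So for $t\le s$, the $t$-th edge taken exists and is at least as heavy as the edge of rank $(2\Delta-1)(t-1)+1$.

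Run [Relabelling] with $\mathcal L=\{Triv\}$, and let $A$ be the adjacency matrix of $Triv$. By (2.1), $A^\circ_{ij}\ge1-2\Delta/(n-2)\ge1/2$ on every edge of $Triv$.

Take any feasible $H$, and extract a matching $M$ from it as above, for the weights $|B^\circ_{uv}|$. Since $Triv$ also has $g$ edges, it contains a matching of $s$ edges. Some $\sigma$ maps that matching onto $M$. The second part of Lemma 2.2 and Lemma 3.3 give
$$\sum_{uv\in M}|B^\circ_{uv}|\le2\cdot2^{12}\cdot16\,G.$$
Hence $Z=\max_H|q(H)|\le2^{18}\Delta G$.

Here $\ell(H)=\sum_{uv\in H}(\beta_u+\beta_v)$. Scale and shift $\beta$ to nonnegative integers. Since all solutions have $g$ edges, this gives an additive instance whose objective is an increasing affine function of $\ell$. Let $H_1$ be the solution that the given algorithm finds for it. We return the better of $H_1$ and $H^+$.

Let $\gamma$ be the returned value minus $WOR(I)$, and let $L=\max\ell-\min\ell$ over the feasible solutions. The solution $H^+$ shows that $\gamma\ge G$, and $H_1$ shows that $\gamma\ge\varepsilon L-2Z$. Therefore
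$$OPT(I)-WOR(I)\le L+2Z\le\frac{\gamma+4Z}{\varepsilon}\le\frac{2^{21}\Delta}{\varepsilon}\,\gamma.\qquad∎$$

**Corollary 4.2.** *A symmetric problem without roots, whose solutions have bounded degree, is in APX($\delta$) if and only if its restriction to additive instances is. It is in APX($\delta$) whenever all its solutions of a given order have the same degree sequence.*

*Proof.* The first claim is Theorem 4.1, with small orders solved by enumeration. For the second, an additive instance is solved exactly by relabelling $Triv$ so that its degrees are sorted according to the $x_u$. ∎

For example, take cubic spanning subgraphs with any isomorphism-invariant requirement that can be checked in polynomial time. The resulting problem is in APX($\delta$) as soon as one feasible graph of each admissible order can be built in polynomial time.

## 5. Negative results

We state the lower bounds for the standard ratio of Max $\pi$. They then hold for its differential ratio, and for that of Min $\pi$ by [13, Proposition 2.3].

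### 5.1. Tightness of the ratio

Suppose that a one-way function secure against polynomial-size circuits exists. By Håstad, Impagliazzo, Levin and Luby [10], there is then a polynomial-time map $\mathrm{Gen}:\{0,1\}^m\to\{0,1\}^{m^2}$ with the following property. For every family of polynomial-size circuits, the acceptance probabilities on $\mathrm{Gen}(s)$, for uniform $s$, and on a uniform word differ by $o(1)$.

**Theorem 5.1.** *Assume that a one-way function secure against polynomial-size circuits exists.*

*(i) Let $0<\varepsilon\le1/2$. Let $a(n)$ be an integer computable in time polynomial in $n$, with $1\le a(n)\le n^{1/2-\varepsilon}$. There is a symmetric problem $\pi$ without roots, of arboricity at most $a(n)$, such that every algorithm with preprocessing for Max $\pi$ has worst-case standard ratio less than $1600/(\varepsilon a(n))$ for all large $n$.*

*(ii) There is a symmetric problem without roots for which the same holds with the bound $400\sqrt{\log n/n}$.*

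*Proof.* For small $n$, and in case (i) when $a(n)\le3$, let the solutions be the Hamiltonian paths. There is nothing to prove for these orders.

Otherwise, let $m$ be the largest power of 2 with $4m+3\le n$, so that $m\ge n/9$. In case (i), let $k$ be the largest power of 2 not exceeding $a(n)-3$; then $k\ge a(n)/8$. In case (ii), let $k$ be the largest power of 2 not exceeding $\sqrt{n\log n}$.

*The problem.* Choose distinct vertices $x_1,\dots,x_{2m}$, $w_1,\dots,w_{2m}$, $z,o_0,o_1$. Split $x_{m+1},\dots,x_{2m}$ into $k$ blocks of size $m/k$. A word $y\in\{0,1\}^{m^2}$ defines a graph $U_y$ with $mk$ edges, in which each $x_i$ with $i\le m$ is joined to one vertex of each block. Each of these $mk$ choices is read from its own $\log(m/k)$ bits of $y$. For large $n$ there are enough bits.

For $s\in\{0,1\}^m$, let $H_s$ consist of $U_{\mathrm{Gen}(s)}$ and the following three forests:

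- the path $w_1\cdots w_{2m}$ together with the edges $w_ix_i$, for $i\le2m$;
- the edges $zw_i$, for $i\le2m$;
- the edges $w_io_{s_i}$, for $i\le m$.

The feasible solutions are the relabelled copies of the graphs $H_s$. Each has $mk+7m-1\le 8mk$ edges and is a union of $k+3$ forests. Any fixed seed provides $Triv$.

Feasibility can be decided in polynomial time. Try all images of $z,w_1,o_0,o_1$. The neighbours of $z$ must induce a path starting at $w_1$, which identifies the $w_i$. Their other neighbours identify the $x_i$ and the seed $s$. It remains to compare the graph with $H_s$.

*The instances.* Given $y$, put weight 1 on the edges of $U_y$ and 0 elsewhere. If $y=\mathrm{Gen}(s)$, the optimum is $mk$.

Now let $y$ be uniform, and fix a feasible $H$. Its value is a sum of $mk$ independent indicator variables. Each edge lies in $U_y$ with probability at most $k/m$, so the mean is at most $8k^2$. For $\tau\ge22k^2$, the Chernoff bound gives
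$$\Pr[d(H)\ge\tau]\le(22k^2/\tau)^\tau.$$
In case (i), take $\tau=22n/\varepsilon$. The probability is then at most $n^{-2\varepsilon\tau}=n^{-44n}$. In case (ii), take $\tau=44k^2\ge11n\log n$. The probability is then at most $n^{-11n}$. There are at most $2^mn!\le n^{2n}$ feasible solutions. In both cases, the optimum is thus less than $\tau$ with probability $1-o(1)$.

Suppose that an algorithm with preprocessing has ratio at least $\tau/(mk)$ for infinitely many of these $n$. Build the instance from $y$, run the algorithm, and accept if its solution has value at least $\tau$. This test has circuits of size polynomial in $m$. It accepts every $\mathrm{Gen}(s)$, and it accepts a uniform word with probability $o(1)$. This contradicts the property of $\mathrm{Gen}$.

Finally, $\tau/(mk)$ is at most $1584/(\varepsilon a(n))$ in case (i), and at most $396\sqrt{\log n/n}$ in case (ii). ∎

### 5.2. The roles of symmetry and preprocessing

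Both hypotheses of Theorem 3.6 matter, already for arboricity 1.

**Proposition 5.2.** *For each $\varepsilon>0$ there is an FGNPO problem $\pi$, whose solutions are forests, such that Max $\pi$ is not $n^{\varepsilon-1}$-standard approximable unless P = NP. With preprocessing, this ratio would imply NP $\subseteq$ P/poly.*

*Proof.* We may assume that $\varepsilon<1$ is rational and that $n$ is large. Let $b$ be the largest prime not exceeding $n/3$, so that $b\ge n/7$. Put $k=\lfloor n^{\varepsilon/2}\rfloor$, and choose distinct vertices $u_t,v_t,w_t$ for $t\in\mathbb Z_b$.

Read each word $F\in\{0,1\}^k$ in two ways. It is a padded Boolean formula with at most $k$ variables, the zero word standing for a true formula. It is also the list of coefficients of a polynomial of degree less than $k$ over $\mathbb Z_b$.

For each $F$ and each assignment $x\in\{0,1\}^k$ satisfying $F$, declare feasible the forest
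$$\{u_tv_{F(t)}:t\in\mathbb Z_b\}\ \cup\ \{w_tv_{x_t}:1\le t\le k\}.$$
It has $b+k$ edges. Feasibility is decided by interpolating $F$ and evaluating the formula, and the zero word provides $Triv$.

Given $F$, put weight 1 on the edges $u_tv_{F(t)}$ and 0 elsewhere. Solutions built on $F$ have value $b$. All the others have value less than $k$, since two distinct polynomials agree at fewer than $k$ points. For large $n$ we have $n^{\varepsilon-1}b\ge k$. An algorithm with the stated ratio therefore decides whether $F$ is satisfiable. ∎

Book [7] proved that E $\ne$ NE if and only if some unary language lies in NP $\setminus$ P.

**Proposition 5.3.** *If E $\ne$ NE, there is a symmetric problem $\pi$, whose solutions are spanning trees, such that no polynomial-time algorithm without preprocessing has standard ratio $3/n$ for Max $\pi$.*

*Proof.* Take a unary language in NP $\setminus$ P. We may assume that the witnesses for $1^k$ have length $m=k^c$, for an integer $c\ge1$.

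For $x\in\{0,1\}^m$, build a tree from a path on $2m$ vertices. Attach $1+x_i$ leaves to its vertex of rank $2i-1$, and $2-x_i$ leaves to its vertex of rank $2i$. This tree has $5m$ vertices and a matching of $2m$ edges.

At every order, declare the spanning stars feasible. At order $n=5k^c$, also declare feasible all copies of the trees built from witnesses for $1^k$. Feasibility is checked by deleting the leaves and reading the path in both directions.

Put weight 1 on a matching of $2m$ edges and 0 elsewhere. A star has value at most 1. If $1^k$ has a witness, the optimum is $2n/5$. An algorithm with ratio $3/n$ thus returns a value greater than 1 exactly when $1^k$ is in the language, which is a contradiction. ∎

## 6. Conclusion

We have given one approximation algorithm for all symmetric FGNPO problems. With preprocessing, and under the assumption of Theorem 5.1, the best ratio that can be guaranteed for arboricity $a\le n^{1/2-\varepsilon}$ is of order $1/a$, for fixed $\varepsilon$. This is the answer both for the differential ratio and for the standard ratio of the maximization versions. It concerns the hardest problems of the class, and particular problems may be much easier.

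Two questions remain open. For unrestricted arboricity, our bounds differ by a factor $O(\sqrt{\log n})$. For problems on trees, we know that a universal constant ratio exists with preprocessing, but we have not determined its best value.
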